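\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\dstar}{\delta_\star}
\DeclareMathOperator{\Tr}{Tr}

\title{Absorbing Lipschitz Linearization Mismatch under Wasserstein Ambiguity:\\ A Sharp Threshold for the Number of Model Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual-aware distributionally robust filters treat linearization error as additional noise, with the aim of certifying a nonlinear estimator at about the cost of an extended Kalman filter (EKF). We determine how much mismatch can be absorbed cheaply. We consider systems that differ from a fixed linear pair $(A,C)$ by a globally $\delta$-Lipschitz residual, noise laws in stage-wise Wasserstein balls, and filters that access the model by evaluating its maps and their derivatives. The threshold is the distance $\dstar$ of $(A,C)$ to undetectability. For $\delta<\dstar$, a weighted least-squares filter has a time-uniform mean-squared error certificate and uses a dimension-free number of evaluations per step. For $\delta>\dstar$ and $k$ coupled copies of the pair, $e^{\Theta(k)}$ evaluations per step are necessary and sufficient for bounded error over a uniformly detectable class, at every positive curvature bound and Wasserstein radius. The threshold is in general out of reach at the evaluation budget of the EKF: for an $n$-state pair with $\dstar\ge 1/n$, that budget tolerates only $\delta\le 2^{-\Omega(n)}$.
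\end{abstract}

\section{Introduction}

A state estimator placed in a feedback loop has to meet two requirements. Its error must stay bounded over an indefinitely long run, even if the noise statistics are misspecified, and each update must fit in a fixed computational budget. For linear systems, Wasserstein distributionally robust estimation provides tractable filters with worst-case guarantees~\cite{shafieezadeh,kargin,acciaio}. For nonlinear systems, the two requirements compete. Particle methods can be robustified~\cite{wang}, but may need exponentially many samples~\cite{snyder}. The extended Kalman filter (EKF) is inexpensive, but its stability theory requires small errors or strong structural assumptions~\cite{reif,karvonen}.

Jang et al.~\cite{jang} propose to reconcile the two requirements by regarding the linearization residual as uncertainty and enlarging the Wasserstein radius to cover it; a related tuning rule appears in~\cite{brouillon}. Their filter keeps the EKF recursion and comes with a bound on the true mean-squared error (MSE). The bound assumes a kurtosis condition on the filter's own error, and it is generated by a nonlinear recursion that is not shown to remain bounded. The subsequent work~\cite{wrap} provides stage-wise guarantees for the linearized update. This leaves a basic question: \emph{how large a residual can any inexpensive filter absorb while keeping the MSE bounded for all time?}

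A deterministic form of this question has a long history in observer design for Lipschitz systems~\cite{thau,rajamani,pertew,zemouche}. That literature gives Riccati, $H_\infty$, and matrix-inequality conditions for observers containing one copy of the model. Rajamani and Cho~\cite{rajamanicho} proposed to relate the admissible Lipschitz constant to the distance to unobservability, although their sufficient condition was later found to need correction~\cite{aboky}. Full-information and moving-horizon estimators work under incremental detectability conditions, but rely on global nonconvex optimization~\cite{knuefer}. Cheaper variants are local~\cite{moraal} or assume that a stable observer is already available~\cite{schiller}.

We answer the question for residuals that are globally $\delta$-Lipschitz relative to a fixed linear pair $(A,C)$. Cost is measured by the number of model evaluations per step, and no structure is imposed on the filter. The answer is governed by the distance $\dstar$ of $(A,C)$ to undetectability. To our knowledge, neither side of this threshold was known. Our contributions are the following.
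\begin{itemize}
\item For every $\delta<\dstar$, we construct a filter with a time-uniform MSE certificate over the whole Wasserstein ambiguity set (Theorem~\ref{thm:upper}). It solves only linear least-squares problems and uses a dimension-free number of evaluations per step. It needs no curvature, kurtosis, independence, or small-noise assumption.

\item For every $\delta>\dstar$, we show that on $k$ coupled copies of the pair, each filter using at most $c2^k$ evaluations per step has exponentially growing MSE on some smooth, uniformly detectable system (Theorem~\ref{thm:lower}). This holds at every positive curvature bound and Wasserstein radius. An exponential budget suffices for such systems (Proposition~\ref{prop:search}), so the obstruction is computational.

\item We exhibit $n$-state pairs with $\dstar\ge1/n$ on which no filter with the evaluation budget of the EKF tolerates all residuals of size $2^{-\Omega(n)}$ (Theorem~\ref{thm:ekf}). On these pairs, the proposed filter therefore absorbs exponentially more mismatch than the filter of~\cite{jang} or any observer that evaluates one copy of the model per step.
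\end{itemize}

Several tools are borrowed. Making a nonlinear least-squares problem tractable with a Carleman weight is an idea from inverse problems for partial differential equations~\cite{klibanov,baudouin}. Hiding a solution in nested regions is standard in oracle complexity~\cite{nemirovsky}; see also~\cite{hirsch} for fixed-point problems. The adaptive grid in Proposition~\ref{prop:search} follows the zooming constructions used under data-rate constraints~\cite{nair,liberzon}.

Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:main} establishes the threshold, and Section~\ref{sec:example} treats the EKF budget. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\sigma_{\min}$ for the smallest singular value. The law of a random vector $\epsilon$ is $\mathcal L(\epsilon)$, and $\|\epsilon\|_{L^2}:=(\E\|\epsilon\|^2)^{1/2}$. The type-2 Wasserstein distance is $W_2$. Logarithms without a subscript are natural.

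\subsection{Problem Setup}

The system is
\begin{equation}\label{eq:system}
x_{t+1}=f_t(x_t)+w_t,\qquad y_t=h_t(x_t)+v_t,\qquad t\ge0,
\end{equation}
with $x_t\in\R^{n_x}$ and $y_t\in\R^{n_y}$. Known deterministic inputs and nominal noise means are included in $f_t$ and $h_t$. A filter computes $\bar x_t$ from $y_0,\dots,y_t$, and its error is $e_t:=x_t-\bar x_t$.

Fix a real pair $(A,C)$, for instance the Jacobians at an operating point. The stacked linearization residual is
\[
r_t(x)=\begin{bmatrix}r_t^f(x)\\ r_t^h(x)\end{bmatrix}
:=\begin{bmatrix}f_t(x)-Ax\\ h_t(x)-Cx\end{bmatrix}.
\]
Let $\Sys(A,C,\delta)$ be the class of systems for which every $r_t$ is $\delta$-Lipschitz on $\R^{n_x}$. For smooth systems, this means that the stacked Jacobian stays within $\delta$ of the reference pair. A system has \emph{curvature at most $L$} if the Jacobians of $f_t$ and $h_t$ are $L$-Lipschitz.

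The \emph{distance to undetectability} is
\begin{equation}\label{eq:dstar}
\dstar=\dstar(A,C):=\min_{z\in\Cx,\ |z|\ge1}\ \sigma_{\min}\begin{bmatrix}zI-A\\ C\end{bmatrix}.
\end{equation}
It is the norm of the smallest complex perturbation that makes the pair undetectable; cf.~\cite{eising}. To let the dimension grow while this quantity stays fixed, we use $k$ copies of the pair,
\[
A^{(k)}:=I_k\otimes A,\qquad C^{(k)}:=I_k\otimes C.
\]
Then $\|A^{(k)}\|=\|A\|$ and $\dstar(A^{(k)},C^{(k)})=\dstar(A,C)$. The residual may couple the copies.

\subsection{Wasserstein Ambiguity Sets}

Let $\hat x_0^-$ be the nominal initial mean and put $w_{-1}:=x_0-\hat x_0^-$. As in~\cite{jang}, we stack the noise entering stage $t$ as $\epsilon_t:=(w_{t-1},v_t)$. In the nominal model, the $\epsilon_t$ are independent with laws $\mathcal N(0,\hat\Sigma_t)$, where $\sup_t\Tr\hat\Sigma_t<\infty$. Given a radius $\theta\ge0$, a noise process is \emph{admissible} if
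\[
W_2\bigl(\mathcal L(\epsilon_t),\mathcal N(0,\hat\Sigma_t)\bigr)\le\theta\qquad\text{for all }t\ge0.
\]
Bias and temporal dependence are allowed, although our lower bounds use only independent stages. The triangle inequality for $W_2$ gives
\begin{equation}\label{eq:sigma}
\|\epsilon_t\|_{L^2}\le\sigma:=\theta+\sup_t(\Tr\hat\Sigma_t)^{1/2}.
\end{equation}
A filter is \emph{robustly stable} on a system if $\sup_t\E\|e_t\|^2<\infty$ for every admissible noise process.

\subsection{Filters with an Evaluation Budget}

An \emph{evaluation} at $(\tau,x)$ returns $f_\tau(x)$, $h_\tau(x)$, and all their derivatives at $x$ that exist.

\begin{definition}[$N$-filter]
Let $N\ge1$ be an integer. An $N$-filter is a causal, measurable, possibly randomized estimator that accesses $(f_t,h_t)$ only through adaptively chosen evaluations. For some constant $N_0$, it makes at most $N_0+N(t+1)$ evaluations up to stage $t$.
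\end{definition}

Memory and arithmetic are unrestricted, and $N_0$ allows any finite amount of preprocessing. The filter may depend on $(A,C,\delta)$, the nominal model, $\theta$, and any other constants that define the system class. The EKF and the residual-aware filter of~\cite{jang} evaluate the model at the prior and posterior means, so they are $2$-filters. Iterated, unscented, ensemble, and particle filters with a fixed number of iterations or samples are $N$-filters for a corresponding $N$.

\section{A Sharp Threshold for Absorbing Linearization Mismatch}\label{sec:main}

Treating the residual as uncertainty creates a loop: the estimation error produces a residual, which produces new error. We first find a norm in which this loop contracts whenever $\delta<\dstar$. We then turn the contraction into a filter and a certificate. Finally, we show that going past $\dstar$ has exponential cost.

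\subsection{A Weighted Estimate for the Linear Model}

The minimum in~\eqref{eq:dstar} controls trajectories with any fixed exponential growth rate. It does not directly control the most recent states, which the measurements may not yet have revealed. We therefore use a weight whose rate changes slowly. It first rises, so that the remote past is forgotten. Toward the present it falls faster than the system can grow, so that no further measurements are needed there.

Suppose $\delta<\dstar$, and define
\begin{equation}\label{eq:param}
\begin{gathered}
\gamma:=\min\{1,\dstar-\delta\},\qquad \bar\rho:=1+\|A\|+\dstar,\qquad m:=\lceil12\bar\rho/\gamma\rceil,\\
J:=\Bigl\lceil\frac6\gamma\log\frac8\gamma\Bigr\rceil,\qquad
M:=J+m+\Bigl\lceil\frac{6m\bar\rho}{\gamma}\Bigr\rceil .
\end{gathered}
\end{equation}
The weights $(\omega_j)_{j\in\mathbb Z}$ are determined by $\omega_M=1$ and
\begin{equation}\label{eq:weights}
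\frac{\omega_j}{\omega_{j+1}}=\rho_j:=\min\Bigl\{\bar\rho,\ 1-\frac\gamma6+\frac{\gamma}{6m}\max\{j-J,0\}\Bigr\}.
\end{equation}
For a sequence $d=(d_0,\dots,d_M)$, let $\|d\|_\omega^2:=\sum_{j=0}^M\omega_j^2\|d_j\|^2$.

\begin{lemma}[Discrete Carleman estimate]\label{lem:carleman}
Suppose $\delta<\dstar$. For all $d_0,\dots,d_M\in\R^{n_x}$,
\begin{equation}\label{eq:carleman}
\omega_{-1}^2\|d_0\|^2+\sum_{j=0}^{M-1}\omega_j^2\bigl(\|d_{j+1}-Ad_j\|^2+\|Cd_j\|^2\bigr)
\ \ge\ \Bigl(\delta+\frac\gamma2\Bigr)^2\|d\|_\omega^2 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:carleman}. The same weights appear on both sides of~\eqref{eq:carleman}, and the constant $\delta+\gamma/2$ exceeds $\delta$. These two facts allow a $\delta$-Lipschitz residual to be absorbed.

\subsection{The Filter and Its Time-Uniform Certificate}

At stage $t$, the filter holds a window $\xi=(\xi_0,\dots,\xi_M)$, where $\xi_j$ estimates the state at time $t_j:=t-M+j$. Given an anchor $a_t$ for the first state, a \emph{sweep} freezes the residuals at $\xi$ and replaces $\xi$ by the minimizer over $\xi'$ of
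\begin{equation}\label{eq:sweep}
\omega_{-1}^2\|\xi_0'-a_t\|^2+\sum_{j=0}^{M-1}\omega_j^2
\Bigl(\|\xi_{j+1}'-A\xi_j'-r^f_{t_j}(\xi_j)\|^2+\|y_{t_j}-C\xi_j'-r^h_{t_j}(\xi_j)\|^2\Bigr).
\end{equation}
The minimizer is unique by Lemma~\ref{lem:carleman}. The normal equations are block tridiagonal, and their matrix can be factored offline.

To start the recursion, we extend~\eqref{eq:system} to negative times. For $t<0$, set $x_t$, $y_t$, $w_t$, $v_t$, and $r_t$ to zero, except that $r^f_{-1}\equiv\hat x_0^-$ and $w_{-1}=x_0-\hat x_0^-$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Residual-absorbing window filter}\label{alg:filter}
\KwIn{$A$, $C$, $\hat x_0^-$, and $\delta<\dstar$}
Compute the parameters~\eqref{eq:param} and the weights~\eqref{eq:weights}\;
Set $K\leftarrow\lceil(1+2\delta/\gamma)\log(8\bar\rho)\rceil$ and $\xi^{t}\leftarrow0$ for $t<0$\;
\For{$t=0,1,\dots$}{
Shift and predict: $\xi\leftarrow\bigl(\xi^{t-1}_1,\dots,\xi^{t-1}_M,f_{t-1}(\xi^{t-1}_M)\bigr)$\;
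Set the anchor $a_t\leftarrow\xi^{t-J}_J$\;
Apply $K$ successive sweeps~\eqref{eq:sweep} to $\xi$\;
Store $\xi^t\leftarrow\xi$ and output $\bar x_t\leftarrow\xi_M$\;
}
\end{algorithm}

\begin{theorem}[Certificate below the threshold]\label{thm:upper}
Suppose $\delta<\dstar(A,C)$. For every system in $\Sys(A,C,\delta)$, Algorithm~\ref{alg:filter} has the following properties.
\begin{enumerate}
\item[(i)] \emph{(Cost)} At each stage it uses no derivatives and at most
\[
KM+1=O\bigl((\bar\rho/\gamma)^2(1+\delta/\gamma)\log(8\bar\rho)\bigr)
\]
evaluations, with an absolute implied constant.
\item[(ii)] \emph{(Pathwise stability)} For every noise sequence,
\[
\|e_t\|\le c\sum_{\tau=0}^t2^{-(t-\tau)/J}\|\epsilon_\tau\|,
\]
where $c$ depends only on $\bar\rho$ and $\gamma$.
\item[(iii)] \emph{(MSE certificate)} For every admissible noise process,
\begin{equation}\label{eq:certificate}
\sup_{t\ge0}\E\|e_t\|^2\le\bar V^2,\qquad
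\bar V:=\Bigl(1+\frac{6\Omega}{\gamma}\Bigr)\sigma,\qquad \Omega^2:=\sum_{j=0}^{M-1}\omega_j^2 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. By~\eqref{eq:certificate}, the uncompensated residual $r_t(x_t)-r_t(\bar x_t)$ has $L^2$ norm at most $\delta\bar V$. The enlargement of the radius needed to cover it therefore stays bounded for all time.

\begin{remark}[Linear sensors]
In the classical Lipschitz observer problem, $h_t(x)=Cx$. Define
\[
\delta_0:=\min\{\|(zI-A)\psi\|:\ |z|\ge1,\ \psi\in\Cx^{n_x},\ \|\psi\|=1,\ C\psi=0\},
\]
with $\min\emptyset=\infty$. If $\delta<\delta_0$, then $\dstar(A,\alpha C)>\delta$ for large $\alpha$. Otherwise, a limit point of minimizing pairs $(z,\psi)$ as $\alpha\to\infty$ would give $\delta_0\le\delta$. Algorithm~\ref{alg:filter} applied to $\alpha y_t$ is then a globally exponentially convergent observer. If $\delta\ge\delta_0$, the perturbation $(zI-A)\psi\psi^*$ of $A$ built from a minimizer, realized on two real copies, gives an undetectable system. Thus $\delta<\delta_0$ is exactly the condition for convergent observers to exist for all $\delta$-Lipschitz residuals on any number of copies.
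\end{remark}

\subsection{Exponential Cost Above the Threshold}

For $\delta>\dstar$ and $k\ge2$, the class $\Sys(A^{(k)},C^{(k)},\delta)$ contains undetectable systems. We exclude them in order to isolate the computational question. For a starting time $\tau$, let $F_j(x)$ be the noise-free state reached from $x$ after $j$ steps, and let $H_T(x)$ stack the noise-free outputs at times $\tau,\dots,\tau+T-1$.

\begin{definition}[Uniform detectability]
Let $T\ge1$ and $\kappa\ge1$. The system is $(T,\kappa)$-detectable if, for all starting times and all $x,x'$,
\begin{equation}\label{eq:detect}
\|F_T(x)-F_T(x')\|\le\tfrac18\|x-x'\|+\kappa\|H_T(x)-H_T(x')\|.
\end{equation}
\end{definition}

Such systems can be filtered by exhaustive search.

\begin{proposition}[An exponential budget suffices]\label{prop:search}
For all $\ell,T,\kappa$ there is $c_1=c_1(\ell,T,\kappa)$ with the following property. In each dimension, one filter using at most $c_1^{n_x}$ evaluations per stage satisfies $\sup_t\E\|e_t\|^2\le c_1\sigma^2$ for every $(T,\kappa)$-detectable system with $\ell$-Lipschitz $f_t,h_t$ and every admissible noise process.
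\end{proposition}

See Appendix~\ref{app:search} for the proof. The next theorem shows that exponential cost cannot be avoided once $\delta$ exceeds $\dstar$.

\begin{theorem}[Lower bound above the threshold]\label{thm:lower}
Let $(A,C)$ be any real pair and let $\delta>\dstar(A,C)$. There are constants $c>0$, $a>1$, $T$, and $\kappa$, depending only on $(A,C,\delta)$, for which the following holds. For every $k\ge6$, $L>0$, $\theta>0$, and nominal model, there is a random choice of a system and an admissible noise process such that:
\begin{enumerate}
\item[(i)] The system belongs to $\Sys(A^{(k)},C^{(k)},\delta)$. It is time invariant, smooth, and $(T,\kappa)$-detectable, and it has curvature at most $L$.
\item[(ii)] The noise differs from the nominal noise only by an independent additive perturbation of $x_0$ with finite fourth moment.
\item[(iii)] For every $N$-filter with $N\le c\,2^k$, almost every choice satisfies
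\[
\liminf_{t\to\infty}a^{-t}\,\E\|e_t\|^2>0 .
\]
The expectation is over the noise and the randomization of the filter.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The residual removes one unstable mode of the reference model from the linear output and measures it through a well-conditioned nonlinear sensor instead. Each additional digit of accuracy in inverting this sensor costs exponentially many evaluations, while the instability consumes digits at a constant rate. Because failure is almost sure, a single system defeats any countable collection of such filters, including all rational tunings of a given design.

\subsection{Main Result}

Fix $(A,C)$, $\delta$, $T$, $\kappa$, $L>0$, $\theta>0$, and a nominal model for each $k$. Let $N_k$ be the least $N$ for which one $N$-filter is robustly stable on all $(T,\kappa)$-detectable systems in $\Sys(A^{(k)},C^{(k)},\delta)$ with curvature at most $L$.

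\begin{corollary}[Sharp threshold]\label{cor:main}
If $\delta<\dstar(A,C)$, then $\sup_kN_k<\infty$. If $\delta>\dstar(A,C)$ and $(T,\kappa)$ are the constants of Theorem~\ref{thm:lower}, then $N_k=e^{\Theta(k)}$.
\end{corollary}

\begin{proof}
The cost in Theorem~\ref{thm:upper} does not depend on $k$. Above the threshold, Theorem~\ref{thm:lower} gives $N_k>c2^k$ for $k\ge6$. Proposition~\ref{prop:search} with $\ell=\|A\|+\|C\|+\delta$ gives $N_k\le c_1^{kn_x}$.
\end{proof}

Neither the threshold nor the bounds on $N_k$ depend on $L$ or $\theta$. In particular, small curvature, small noise, and uniform detectability do not together imply a time-uniform Wasserstein certificate at subexponential cost. This is consistent with the bound of~\cite{jang}, which is allowed to grow with time.

\section{Comparison with the EKF Budget}\label{sec:example}

Algorithm~\ref{alg:filter} evaluates the model repeatedly at past states, whereas the EKF visits each stage once. The following example shows that a larger budget is needed. It consists of $n\ge2$ unstable scalar modes that are measured in turn:
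\begin{equation}\label{eq:cyclic}
A_n(x^1,\dots,x^n):=2\,(x^2,\dots,x^n,x^1),\qquad C_nx:=x^1 .
\end{equation}

\begin{theorem}[A fixed budget does not reach the threshold]\label{thm:ekf}
The pair~\eqref{eq:cyclic} satisfies $1/n\le\dstar\le2\pi/n$. Fix $0<\delta\le1$, $L>0$, $\theta>0$, and a nominal model. For every $N$-filter with
\begin{equation}\label{eq:smallN}
N\le\frac{n}{700\log_2(2/\delta)},
\end{equation}
there are a smooth, time-invariant system in $\Sys(A_n,C_n,\delta)$ with curvature at most $L$ and an admissible noise process for which $\liminf_{t}2^{-t}\E\|e_t\|^2>0$.
\end{theorem}

The proof is in Appendix~\ref{app:ekf}. For $n\ge1400$, every $2$-filter already fails on some system with $\delta=2^{1-n/1400}$, whatever rule it uses for its gain and radius. Algorithm~\ref{alg:filter} handles every $\delta<1/n$. At $\delta=1/(2n)$, the budget needed for robust stability on $\Sys(A_n,C_n,\delta)$ lies between $\Omega(n/\log n)$ and $O(n^2)$. Hence some polynomial dependence on $1/\gamma$ in Theorem~\ref{thm:upper}(i) is necessary.

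\begin{remark}[Size of the certificate]
The ratio $\bar V/\sigma$ in~\eqref{eq:certificate} can be exponentially large in a power of $1/\gamma$. Some exponential dependence is unavoidable. Take~\eqref{eq:cyclic} with zero residual and nominal noise with $\hat\Sigma_t=I$. Noise entering coordinate $n$ is doubled $n-2$ times while it is still unmeasured. Every filter therefore has $\E\|e_t\|^2\ge4^{n-2}$ for $t\ge n$, although $\gamma\ge1/n$.
\end{remark}

\section{Conclusions}

For globally Lipschitz mismatch from a fixed linear pair, the distance to undetectability separates two regimes of distributionally robust filtering. Below it, a dimension-free number of model evaluations per step gives a time-uniform MSE certificate. Above it, on coupled copies of the pair, the worst-case number is exponential even for uniformly detectable systems with arbitrarily small curvature.

The lower bounds concern filters that see the model only through evaluations, so they do not exclude efficient designs for particular models with additional structure. The constants in the certificate have not been optimized, and no minimax optimality is claimed for it. The critical case $\delta=\dstar$, the exact dependence of the budget on $\dstar-\delta$, and the threshold for time-varying reference pairs remain open.

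\appendix

\section{Proof of Lemma~\ref{lem:carleman}}\label{app:carleman}

\begin{proof}
Extend $d$ by $d_j=0$ for $j<0$ and $d_{j+1}=Ad_j$ for $j\ge M$. Put $p_j:=\omega_jd_j$. We have $\rho_j=\bar\rho>\|A\|$ for $j\ge M-m$, so $p\in\ell^2(\mathbb Z)$. Let $C_j:=C$ for $j<M$ and $C_j:=0$ for $j\ge M$, and define
\[
q_j:=(\rho_jp_{j+1}-Ap_j,\ C_jp_j)=\omega_j(d_{j+1}-Ad_j,\ C_jd_j).
\]
The left side of~\eqref{eq:carleman} equals $\|q\|_{\ell^2}^2$.

We localize and freeze the rate. Let $\varphi_j:=m^{-1/2}\cos(\pi j/(2m))$ for $|j|\le m$, and $\varphi_j:=0$ otherwise. Then
\[
\sum_j\varphi_j^2=1,\qquad
\Bigl(\sum_j(\varphi_{j+1}-\varphi_j)^2\Bigr)^{1/2}=2\sin\frac{\pi}{4m}\le\frac2m .
\]
For $i\in\mathbb Z$, set
\[
p^i_j:=\varphi_{j-i}\,p_j,\qquad q^i_j:=(\rho_ip^i_{j+1}-Ap^i_j,\ C_jp^i_j).
\]
If $i<M-m$, then $C_jp^i_j=Cp^i_j$ for all $j$. Parseval's identity gives
\[
\|q^i\|_{\ell^2}\ge\min_{|z|=\rho_i}\sigma_{\min}\begin{bmatrix}zI-A\\ C\end{bmatrix}\|p^i\|_{\ell^2}
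\ge\Bigl(\dstar-\frac\gamma6\Bigr)\|p^i\|_{\ell^2},
\]
because $\rho_i\ge1-\gamma/6$ and the singular value is $1$-Lipschitz in $z$. If $i\ge M-m$, the first component of $q^i$ alone gives $\|q^i\|_{\ell^2}\ge(\bar\rho-\|A\|)\|p^i\|_{\ell^2}\ge\dstar\|p^i\|_{\ell^2}$. Since $\sum_i\|p^i\|_{\ell^2}^2=\|p\|_{\ell^2}^2$, we obtain
\begin{equation}\label{eq:frozen}
\Bigl(\sum_{i,j}\|q^i_j\|^2\Bigr)^{1/2}\ge\Bigl(\dstar-\frac\gamma6\Bigr)\|p\|_{\ell^2}.
\end{equation}

Next, $q^i_j-\varphi_{j-i}q_j=(c_{ij}p_{j+1},0)$, where
\[
c_{ij}=\rho_i(\varphi_{j+1-i}-\varphi_{j-i})+(\rho_i-\rho_j)\varphi_{j-i}.
\]
By~\eqref{eq:weights}, $|\rho_i-\rho_j|\le\gamma/6$ whenever $|i-j|\le m$. Hence $(\sum_ic_{ij}^2)^{1/2}\le2\bar\rho/m+\gamma/6\le\gamma/3$ for every $j$. By the triangle inequality in $\ell^2(\mathbb Z^2)$, the left side of~\eqref{eq:frozen} is at most $\|q\|_{\ell^2}+(\gamma/3)\|p\|_{\ell^2}$. Therefore
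\[
\|q\|_{\ell^2}\ge(\dstar-\gamma/2)\|p\|_{\ell^2}\ge(\delta+\gamma/2)\|d\|_\omega .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
The prediction uses one evaluation and each sweep uses at most $M$. Part (i) follows from~\eqref{eq:param}.

Let $X^t:=(x_{t_0},\dots,x_{t_M})$ be the true window, and define
\[
E_t:=\|X^t-\xi^t\|_\omega,\qquad
\nu_t^2:=\sum_{j=0}^{M-1}\omega_j^2\bigl(\|w_{t_j}\|^2+\|v_{t_j}\|^2\bigr).
\]
Then $E_t=0$ for $t<0$, and $\|e_t\|\le E_t$ because $\omega_M=1$.

\emph{Shift and anchor.} We have $\omega_j\le\bar\rho\,\omega_{j+1}$, and $f_{t-1}$ is Lipschitz with constant $\|A\|+\delta\le\bar\rho$. The window obtained by shifting and predicting thus satisfies
\begin{equation}\label{eq:warm}
\|X^t-\xi\|_\omega\le2\bar\rho E_{t-1}+\|w_{t-1}\|.
\end{equation}
The anchor $\xi^{t-J}_J$ estimates $x_{t-M}$, and $\omega_{-1}/\omega_J=(1-\gamma/6)^{J+1}\le\gamma/8$. Hence
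\begin{equation}\label{eq:anchor}
\omega_{-1}\|x_{t-M}-a_t\|\le\frac\gamma8E_{t-J}.
\end{equation}

\emph{One sweep.} Write~\eqref{eq:sweep} as $\|G\xi'-\beta\|^2$, so that $\|Gd\|^2$ is the left side of~\eqref{eq:carleman}. For the minimizer $\xi'$, the vector $G(X^t-\xi')$ is the orthogonal projection of $GX^t-\beta$ onto the range of $G$. By~\eqref{eq:system}, the blocks of $GX^t-\beta$ are $\omega_{-1}(x_{t-M}-a_t)$ and
\[
\omega_j\bigl(r_{t_j}(x_{t_j})-r_{t_j}(\xi_j)+(w_{t_j},v_{t_j})\bigr),\qquad 0\le j<M.
\]
With $\mu:=\delta+\gamma/2$, Lemma~\ref{lem:carleman} and~\eqref{eq:anchor} give
\[
\mu\|X^t-\xi'\|_\omega\le\delta\|X^t-\xi\|_\omega+\frac\gamma8E_{t-J}+\nu_t .
\]

\emph{Recursion.} We have $(\delta/\mu)^K\le\exp(-K\gamma/(2\mu))\le1/(8\bar\rho)$ and $1/(\mu-\delta)=2/\gamma$. Iterating the last inequality $K$ times from~\eqref{eq:warm} yields
\begin{equation}\label{eq:rec}
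E_t\le\tfrac14E_{t-1}+\tfrac14E_{t-J}+s_t,\qquad s_t:=\tfrac18\|w_{t-1}\|+\frac2\gamma\nu_t .
\end{equation}
Since $\frac142^{1/J}+\frac14\cdot2\le1$, induction gives $E_t\le\sum_{\tau=0}^t2^{-(t-\tau)/J}s_\tau$. Each $s_\tau$ is at most a constant times $\sum_{i=\tau-M}^{\tau}\|\epsilon_i\|$, which proves (ii).

By~\eqref{eq:sigma}, $\|s_t\|_{L^2}\le(\frac18+2\sqrt2\,\Omega/\gamma)\sigma\le\bar V/2$. Minkowski's inequality in~\eqref{eq:rec} and induction give $\|E_t\|_{L^2}\le\bar V$, which proves (iii).
\end{proof}

\section{Proof of Proposition~\ref{prop:search}}\label{app:search}

\begin{proof}
Start from $\bar x_0=\hat x_0^-$ and work in blocks of length $T$. Consider a block starting at time $\tau$. Let $Y$ stack its measurements, and put
\[
E:=\|x_\tau-\bar x_\tau\|,\qquad \nu:=\sum_{j=0}^{T-1}(\|w_{\tau+j}\|+\|v_{\tau+j}\|).
\]
There is $\Lambda=\Lambda(\ell,T)\ge1$ such that $H_T$ and $F_0,\dots,F_T$ are $\Lambda$-Lipschitz, $\|Y-H_T(x_\tau)\|\le\Lambda\nu$, and $\|x_{\tau+j}-F_j(x_\tau)\|\le\Lambda\nu$ for $j\le T$. For $j<T$ the filter outputs $F_j(\bar x_\tau)$, with error at most $\Lambda(E+\nu)$.

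Let $\eta:=1/(16\kappa)$. By the volume bound, the ball of radius $1/\eta$ has an $\eta/(2\Lambda^2)$-net $\mathcal G$ that contains $0$ and has at most $(1+4\Lambda^2/\eta^2)^{n_x}$ points. At time $\tau+T$, compute the misfit $\rho:=\|Y-H_T(\bar x_\tau)\|\le\Lambda(E+\nu)$. Let $q$ minimize
\[
\Psi(x):=\eta\|x-\bar x_\tau\|+\|Y-H_T(x)\|
\]
over $\bar x_\tau+\rho\mathcal G$, with ties broken in a fixed order, and set $\bar x_{\tau+T}:=F_T(q)$. This takes at most $T(|\mathcal G|+1)$ evaluations.

We claim that $\Psi(q)\le2\eta E+2\Lambda\nu$. If $\rho\le\eta E$, the candidate $\bar x_\tau$ shows this. Otherwise, some grid point is within $\rho\eta/(2\Lambda^2)$ of $x_\tau$. Since $\Psi$ is $2\Lambda$-Lipschitz, $\Psi(q)\le\eta E+\Lambda\nu+\eta\rho/\Lambda$, and the claim follows.

Consequently, $\|q-x_\tau\|\le3E+2\Lambda\nu/\eta$ and $\|H_T(q)-H_T(x_\tau)\|\le2\eta E+3\Lambda\nu$. By~\eqref{eq:detect},
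\[
\|e_{\tau+T}\|\le\tfrac12E+8\kappa\Lambda\nu .
\]
Since $\|e_0\|_{L^2}\le\sigma$ and $\|\nu\|_{L^2}\le2T\sigma$, taking $L^2$ norms completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Nested bumps}

Let $V$ be a real or complex Euclidean space. Let $\mathcal C$ be a finite subset of its closed unit ball with pairwise distances at least $1/2$, and let $0<\lambda\le1/16$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$, vanishes on $[1/5,\infty)$, and satisfies $|\chi'|\le16$. For a sequence of \emph{digits} $b=(b_1,b_2,\dots)$ in $\mathcal C$ and for $j\ge0$, define
\[
u_j:=\sum_{i=1}^j\lambda^ib_i,\qquad u:=\lim_ju_j,\qquad
\chi_j(\zeta):=\chi\bigl(\lambda^{-j}\|\zeta-u_j\|\bigr).
\]
Let $B_j$ be the closed ball of radius $\lambda^j/5$ about $u_j$, so that $\chi_j$ is supported in $B_j$. The first and second derivatives of $\chi_j$ have norms at most $16\lambda^{-j}$ and $c_\chi\lambda^{-2j}$, where $c_\chi$ depends only on $\chi$.

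\begin{lemma}[Nested bumps]\label{lem:bumps}
The following statements hold.
\begin{enumerate}
\item[(a)] $\chi_j=1$ on a neighborhood of $B_{j+1}$. Hence the balls are nested, and at each point all but at most one of the $\chi_j$ are locally constant. For any $\zeta,\zeta'$, the differences $\chi_j(\zeta)-\chi_j(\zeta')$, $j\ge0$, are all nonnegative or all nonpositive.
\item[(b)] If two sequences differ within their first $l$ digits, then their balls $B_l$ are disjoint and their limits $u$ are at least $\lambda^l/3$ apart.
\item[(c)] If $\|\nu\|\le\lambda^l/20$, then $\chi_j(u+\nu)=1$ for $j\le l$, and none of the values $\chi_j(u+\nu)$ depends on $b_1,\dots,b_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Points of $B_{j+1}$ are within $\frac65\lambda^{j+1}<\lambda^j/8$ of $u_j$. In particular, $\chi_{j+1}(\zeta)>0$ forces $\chi_j(\zeta)=1$. Sequences in $[0,1]$ with this property are totally ordered coordinatewise, which proves (a).

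For (b), note that $\|u-u_j\|\le\lambda^j/15$. If $j\le l$ is the first differing index, the two centers $u_j$ are at least $\lambda^j/2$ apart. The balls $B_j$ are therefore disjoint, and the limits differ by at least $(\frac12-\frac2{15})\lambda^j\ge\lambda^l/3$.

For (c), if $j\le l$, then $\|u+\nu-u_j\|\le(\frac1{15}+\frac1{20})\lambda^j<\lambda^j/8$. If $j>l$, then $u-u_j$ involves only the digits after $b_j$.
\end{proof}

By (a) and (b), the nonempty digit strings whose balls contain a given $\zeta$ are the initial segments of a single string $\pi(\zeta)$, which may be empty or infinite. This string does not depend on $b$. For $j\ge1$, we have $\zeta\in B_j$ exactly when $\pi(\zeta)$ begins with $b_1,\dots,b_j$.

\subsection{A well-conditioned sensor}

Let $V$ be complex, and fix $z\in\Cx$ with $|z|>1$ and a scale $R>0$. Let $i_0$ be the least integer with $|z|^{i_0}\ge1/\lambda$, and choose $\bar u\in V$ with $\|\bar u\|=3|z|/(|z|-1)$. For $i\ge0$, let $U_i$ be the closed ball of radius $R|z|^i$ about $Rz^i\bar u$. For $i'<i$, the distance between $U_i$ and $U_{i'}$ is at least $R|z|^i$.

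Define $g:V\to V\times\R$ by $g(\xi):=(\xi,0)$ outside these balls. On $U_i$, write $\xi=Rz^i(\bar u+\zeta)$ and set
\begin{equation}\label{eq:sensor}
g(\xi):=\Bigl(\xi-Rz^i\sum_{j=1}^{\lfloor i/i_0\rfloor}\lambda^j\chi_j(\zeta)b_j,\ \ R|z|^i\sum_{j=1}^{\lfloor i/i_0\rfloor}\lambda^j\chi_j(\zeta)\Bigr).
\end{equation}

\begin{lemma}[Sensor bounds]\label{lem:sensor}
The map $g$ is smooth, its second derivative has norm at most $2c_\chi/R$, and
\[
\tfrac12\|\xi-\xi'\|\le\|g(\xi)-g(\xi')\|\le33\|\xi-\xi'\|\qquad\text{for all }\xi,\xi'\in V.
\]
\end{lemma}

\begin{proof}
The sums are finite and supported in the interior of $U_i$, so $g$ is smooth. By Lemma~\ref{lem:bumps}(a), at most one index $j$ contributes to the derivatives at any point. This gives the Lipschitz constant $1+16+16$. It also gives the curvature bound, since $|z|^i\lambda^j\ge1$ for $j\le i/i_0$.

Write $g=(g_1,g_2)$. If $\xi\in U_i$ and $\xi'\in U_{i'}$ with $i'<i$, then $g_1$ moves each point by at most $R|z|^i/15\le\|\xi-\xi'\|/15$, and the lower bound follows. In every other case, \eqref{eq:sensor} holds at both points with the same $i$. The sign property in Lemma~\ref{lem:bumps}(a) and $\|b_j\|\le1$ then give
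\[
\|\xi-\xi'\|\le\|g_1(\xi)-g_1(\xi')\|+|g_2(\xi)-g_2(\xi')|\le2\|g(\xi)-g(\xi')\|.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the system.} Since $\delta>\dstar$, there are $z\in\Cx$ with $|z|>1$ and a unit vector $\psi\in\Cx^{n_x}$ such that $\|((zI-A)\psi,C\psi)\|<\delta$. Put
\[
A':=A+(zI-A)\psi\psi^*,\qquad C':=C-C\psi\psi^* .
\]
The stacked perturbation has norm less than $\delta$. In an orthonormal basis starting with $\psi$,
\[
A'=\begin{bmatrix}z&*\\0&A_1\end{bmatrix},\qquad C'=\begin{bmatrix}0&C_1\end{bmatrix}.
\]
Observable pairs with no eigenvalue of modulus $|z|$ are dense, over $\R$ and over $\Cx$. We perturb $(A_1,C_1)$ into such a pair while keeping the total perturbation below $\delta$; the block is absent if $n_x=1$. Then $z$ is a simple eigenvalue of $A'$, so $\Cx\psi$ has an invariant complement, on which $(A',C')$ is similar to $(A_1,C_1)$. We also choose a real observable pair $(A'',C'')$, at distance less than $\delta$ from $(A,C)$, with no eigenvalue of modulus $|z|$.

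Let $k':=\lfloor(k-1)/2\rfloor$. Identify $2k'$ of the real copies with $k'$ complex copies, and give each of these the pair $(A',C')$. Give the remaining real copies the pair $(A'',C'')$. Let $x^{\rm h}\in V:=\Cx^{k'}$ collect the coefficients of $\psi$, and let $x^{\rm o}$ collect the complementary coordinates. This change of variables acts copy by copy, so it and its inverse have norms bounded independently of $k$. A state with $x^{\rm o}=0$ has norm $\|x^{\rm h}\|$.

Take $\lambda=1/16$, and let $\mathcal C$ be a maximal $1/2$-separated subset of the unit ball of $V$. By comparison of volumes,
\[
Q:=|\mathcal C|\ge2^{2k'}\ge2^{k-2}\ge16 .
\]
Draw the digits independently and uniformly from $\mathcal C$. Since $2k'+1\le kn_y$, there is a real-linear isometry $\iota:V\times\R\to\R^{kn_y}$. In the new coordinates, the system is
\begin{equation}\label{eq:hard}
f(x^{\rm h},x^{\rm o})=(zx^{\rm h},A_{\rm o}x^{\rm o}),\qquad
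h(x^{\rm h},x^{\rm o})=C_{\rm o}x^{\rm o}+\eta\,\iota g(x^{\rm h}).
\end{equation}
Here $(A_{\rm o},C_{\rm o})$ is a direct sum of copies of at most two fixed observable pairs, and $A_{\rm o}$ has no eigenvalue of modulus $|z|$. By Lemma~\ref{lem:sensor}, some $\eta>0$ depending only on $(A,C,\delta)$ places~\eqref{eq:hard} in $\Sys(A^{(k)},C^{(k)},\delta)$. Its curvature is at most $L$ for all large $R$.

\emph{Step 2: detectability.} All constants in this step depend only on $(A,C,\delta)$. For two initial states $x,x'$, put
\[
D:=\|H_T(x)-H_T(x')\|,\qquad s:=\|x^{\rm h}-(x')^{\rm h}\|,\qquad
d_t:=|z|^{-t}A_{\rm o}^t\bigl(x^{\rm o}-(x')^{\rm o}\bigr).
\]
The output difference at time $t$, divided by $|z|^t$, is the sum of $C_{\rm o}d_t$ and a vector whose norm lies in $[\eta s/2,33\eta s]$. Hence, for $t<T$,
\begin{equation}\label{eq:twosided}
\tfrac12\eta s-D\le\|C_{\rm o}d_t\|\le D+33\eta s .
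\end{equation}
Observability of $(A_{\rm o},C_{\rm o})$ gives $\|d_t\|\le c_2(D+s)$ for $t\le T-n_x$. Splitting $A_{\rm o}/|z|$ into its stable and unstable parts gives $\|d_\tau\|\le c_3\vartheta^\tau(\|d_0\|+\|d_{2\tau}\|)$ for some $\vartheta<1$ and all $\tau$. With $T=2\tau+n_x$, the left inequality in~\eqref{eq:twosided} at $t=\tau$ becomes
\[
\tfrac12\eta s\le D+c_4\vartheta^\tau(D+s).
\]
Fix $\tau$ so that $c_4\vartheta^\tau\le\eta/4$. Then $s$ and $\|d_0\|$ are bounded by constant multiples of $D$, so $\|x-x'\|\le c_5D$. Since $F_T$ is $(\|A\|+\delta)^T$-Lipschitz, \eqref{eq:detect} follows. This proves (i).

\emph{Step 3: the noise.} Generate the nominal noise, and let $z^t\nu_t$ be the resulting value of $x^{\rm h}_t$. Then $\nu_t=\nu_0+\sum_{j<t}z^{-j-1}w^{\rm h}_j$, so $\E\sup_t\|\nu_t\|<\infty$. Choose $R$ large enough for the curvature bound and for the event
\[
\mathcal E:=\{\sup\nolimits_t\|\nu_t\|\le R/20\}
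\]
to have probability at least $1/2$.

Let $S:=2|z|^{4i_0}$ and $0<\alpha\le1$. Independently draw an integer $I\ge0$ with $\mathbb P(I=l)=\alpha S^{-l}$ for $l\ge1$. If $I=l\ge1$, add to $x_0$ the vector with coordinates
\[
x^{\rm h}=Rz^{li_0}(\bar u+u),\qquad x^{\rm o}=0 .
\]
If $I=0$, add nothing. The fourth moment of this perturbation is at most $\alpha R^4(\|\bar u\|+1)^4$. For small $\alpha$, chosen independently of $b$, the noise is therefore admissible. This proves (ii).

\emph{Step 4: the measurements hide the leading digits.} Set
\[
\beta:=\log|z|/\log S,\qquad c:=\beta/96,\qquad a:=|z| .
\]
Consider an $N$-filter with $N\le c2^k\le\beta Q/24$. Fix a large $t$, and let $l:=\lceil\beta t\rceil$. Up to stage $t$, the filter makes at most $q:=2Nt\le lQ/12$ evaluations.

Condition on $I=l$, on a nominal noise path in $\mathcal E$, on the random seed of the filter, and on the digits $b_j$ with $j>l$. The prefix $(b_1,\dots,b_l)$ remains uniform on $\mathcal C^l$. At any time $\tau$,
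\[
x^{\rm h}_\tau=Rz^i(\bar u+u+\nu),\qquad i=\tau+li_0,\qquad
\nu=\frac{\nu_\tau}{Rz^{li_0}},\qquad \|\nu\|\le\frac{\lambda^l}{20}.
\]
Thus $x^{\rm h}_\tau\in U_i$ and $\lfloor i/i_0\rfloor\ge l$. By Lemma~\ref{lem:bumps}(c), the first $l$ terms of the first sum in~\eqref{eq:sensor} cancel the contribution of $u_l$, and no other term of $g(x^{\rm h}_\tau)$ depends on the prefix. Neither does $x^{\rm o}_\tau$. Hence all $Q^l$ prefixes produce the same measurements. By Lemma~\ref{lem:bumps}(b), the corresponding states $x_t$ are at mutual distance at least
\[
R|z|^{t+li_0}\lambda^l/3\ge Ra^t/3 .
\]

\emph{Step 5: counting the possible answers.} An evaluation with $x^{\rm h}$ outside $\bigcup_iU_i$ does not depend on $b$; assign it depth $0$. Any other evaluation determines a point $\zeta$ as in~\eqref{eq:sensor}. Its \emph{depth} is the length of the longest common initial segment of $\pi(\zeta)$ and $(b_1,\dots,b_l)$.

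The evaluation point and its depth $d$ determine the answer, including all derivatives. Indeed, they determine $b_1,\dots,b_d$. If $d<l$, every $\chi_j$ with $j>d$ vanishes near $\zeta$. If $d=l$, all digits are known.

Let $m_i$ be the largest depth among the first $i$ evaluations, with $m_0=0$, and keep $m_i$ constant if the filter stops early. By induction, the sequence $(m_i)$ determines every evaluation point and answer. The earlier answers determine the $i$th point and the digits $b_1,\dots,b_{m_{i-1}}$. If $m_i>m_{i-1}$, the new depth is $m_i$. Otherwise, it can be computed from those known digits.

There are $\binom{q+l}{l}$ sequences with $0\le m_1\le\dots\le m_q\le l$. The number of possible values of $\bar x_t$ is therefore at most
\[
\binom{q+l}{l}\le\bigl(e(1+q/l)\bigr)^l\le(eQ/6)^l\le(Q/2)^l .
\]
Each value is at distance less than $Ra^t/6$ from at most one of the $Q^l$ candidate states. Hence $\|e_t\|<Ra^t/6$ has conditional probability at most $2^{-l}$.

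\emph{Step 6: divergence.} Define
\[
P_t(b):=\mathbb P\bigl(\mathcal E\cap\{\|e_t\|<Ra^t/6\}\ \big|\ I=\lceil\beta t\rceil,\ b\bigr).
\]
By Step 5, its mean over $b$ is at most $2^{-\beta t}$ for large $t$. These bounds are summable, so $P_t(b)\to0$ for almost every $b$. For such $b$ and all large $t$,
\[
\E\bigl[\|e_t\|^2\mid b\bigr]\ge\alpha S^{-\lceil\beta t\rceil}\Bigl(\frac12-P_t(b)\Bigr)\frac{R^2a^{2t}}{36}
\ge\frac{\alpha R^2}{144\,S}\,a^t,
\]
because $S^\beta=a$. This proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:ekf}}\label{app:ekf}

\begin{proof}
\emph{The distance.} For a unit vector $\psi\in\Cx^n$, put $s_i:=|z\psi_i-2\psi_{i+1}|$, with $\psi_{n+1}=\psi_1$, and $s^2:=|\psi_1|^2+\sum_is_i^2$. If $|z|\le2$, then $|\psi_{i+1}|\le|\psi_i|+s_i/2$. If $|z|\ge2$, then $|\psi_i|\le|\psi_{i+1}|+s_i/2$. Moving around the cycle from $\psi_1$ in the appropriate direction and using the Cauchy--Schwarz inequality gives $|\psi_i|\le\sqrt n\,s$ for every $i$. Thus $s\ge1/n$. The choice $z=2$ and $\psi_i\propto\sin(\pi(i-1)/n)$ gives $s=4\sin(\pi/(2n))\le2\pi/n$.

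\emph{The system.} We use Lemma~\ref{lem:bumps} with $V=\R$, $\mathcal C=\{0,1\}$, and $\lambda=\delta/16$. Let $i_0:=\lceil\log_2(1/\lambda)\rceil$. Draw $n$ independent uniform digit sequences $b^1,\dots,b^n$, with limits $u^p$ and bumps $\chi_j^p$, and set $\bar u^p:=3(n+p)$. The intervals
\[
U_i^p:=R2^i[\bar u^p-1,\bar u^p+1],\qquad i\ge0,\quad 1\le p\le n,
\]
are pairwise disjoint. Let $g(\xi):=\xi$ outside them. For $\xi=R2^i(\bar u^p+\zeta)\in U_i^p$, let
\begin{equation}\label{eq:weak}
g(\xi):=\xi-R2^i\sum_{j=0}^{\lfloor i/i_0\rfloor}\lambda^{j+1}\chi_j^p(\zeta)\,b^p_{j+1}.
\end{equation}
Take $f(x):=A_nx$ and $h(x):=g(x^1)$. By Lemma~\ref{lem:bumps}(a), $|g'-1|\le16\lambda=\delta$ and $|g''|\le c_\chi/R$. The system is smooth, belongs to $\Sys(A_n,C_n,\delta)$, and has curvature at most $L$ for large $R$.

\emph{The noise.} Write the state under nominal noise as $A_n^t\nu_t$. Since $A_n/2$ is orthogonal, $\E\sup_t\|\nu_t\|<\infty$. Choose $R$, $\mathcal E$, $S$, and $I$ as in Step 3 of Appendix~\ref{app:lower}, with $z=2$. If $I=l\ge1$, add $R2^{li_0}(\bar u^p+u^p)$ to coordinate $p$ of $x_0$, for every $p$. The noise is admissible for small $\alpha$.

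Here $\beta:=\log2/\log S=1/(1+4i_0)\ge1/(21\log_2(2/\delta))$. For large $t$ and $l:=\lceil\beta t\rceil$, condition~\eqref{eq:smallN} shows that the filter makes at most $q:=2Nt\le nl/16$ evaluations up to stage $t$.

Condition on $I=l$, a nominal noise path in $\mathcal E$, the seed, and all digits after the $l$th in every sequence. At time $\tau$, the measured coordinate is $R2^{\tau+li_0}(\bar u^p+u^p+\nu)$, where $p\equiv\tau+1\pmod n$, $|\nu|\le\lambda^l/20$, and $\nu$ does not depend on the digits. By Lemma~\ref{lem:bumps}(c), the terms with $j<l$ in~\eqref{eq:weak} cancel the first $l$ digits, and the other terms do not depend on them. All $2^{nl}$ choices of the remaining digits therefore give the same measurements. By Lemma~\ref{lem:bumps}(b), their states $x_t$ are at mutual distance at least $R2^t/3$.

\emph{Counting.} An evaluation involves at most one sequence $b^p$, and $p$ is determined by the evaluation point. Define its depth $d$ relative to $(b_1^p,\dots,b_l^p)$ as in Step 5. Its answer is determined by the first $\min\{d+1,l\}$ digits of $b^p$, which we declare revealed.

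After each evaluation, record the total number of digits revealed so far and one bit. The bit is the last newly revealed digit, or $0$ if there is none. Any other newly revealed digits agree with $\pi(\zeta)$. By induction, these records determine all revealed digits and all answers. The totals form a nondecreasing sequence in $\{0,\dots,nl\}$, so the number of possible values of $\bar x_t$ is at most
\[
2^q\binom{q+nl}{q}\le\bigl(2e(1+nl/q)\bigr)^q\le(34e)^{nl/16}\le2^{nl/2}.
\]
The second inequality holds because the middle expression increases with $q$. Thus $\|e_t\|<R2^t/6$ has conditional probability at most $2^{-nl/2}\le2^{-l}$. Step 6 of Appendix~\ref{app:lower}, with $a=2$, gives the claim for almost every choice of the digits.
\end{proof}

\end{document}
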